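\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title[Large deviations from one energy estimate]
{Stochastic $p$-Laplace equation on $\R^d$: Large Deviations and Measure
Concentration from one energy estimate}
\author{Claude}
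\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Majee's small noise large deviation principle in
$C([0,T];L^2(\R^d))$ for the $p$-Laplace equation on $\R^d$, $1<p<\infty$, with
initial datum in $L^2(\R^d)$ and Lipschitz Hilbert--Schmidt noise coefficient.
Given the well-posedness of the stochastic equation, one energy estimate and
Girsanov's theorem yield the skeleton solutions and both large deviation bounds.
The level sets of the rate function are totally bounded because a probability
measure admits only finitely many disjoint balls of a given positive mass. No
time increment estimate and no weak convergence criterion is needed. When the
noise coefficient is also bounded, the same energy estimate gives the quadratic
transportation cost information inequality.
\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$, $d\ge1$ and $1<p<\infty$, and let $W$ be a cylindrical Wiener process
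on a separable Hilbert space $\cH$, carried by a filtered probability space
$(\Omega,\cF,\{\cF_t\},\PP)$ with the usual conditions. This paper concerns the
equation
\begin{equation}\label{eq:spde}
du^\eps-\Delta_pu^\eps\,dt=\eps\,\sigma(u^\eps)\,dW(t)
\quad\text{in }\Pi_T:=(0,T)\times\R^d,\qquad u^\eps(0)=u_0,
\end{equation}
where $\Delta_pv=\Div(|\nabla v|^{p-2}\nabla v)$, $u_0\in L^2(\R^d)$, and $\sigma$
is a Lipschitz map from $L^2(\R^d)$ into the Hilbert--Schmidt operators from
$\cH$ to $L^2(\R^d)$. It is a randomly forced model of nonlinear filtration. Its
well-posedness is due to Schmitz and Zimmermann \cite{SZ}, who also showed that
the classical variational theory does not cover all $p$ and $d$. Majee
\cite{Majee} proved the large deviation principle (LDP) for \eqref{eq:spde} as
$\eps\to0$, following work with Kavin on bounded domains \cite{KM}.

The usual route to such a result is the weak convergence method of Budhiraja and
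Dupuis \cite{BD}, often in the form given in \cite{MSZ}. One has to
solve a deterministic controlled equation (the skeleton equation), show that the
controlled stochastic equation stays close to it, and show that bounded sets of
controls produce compact sets of trajectories. Compactness is the delicate step.
It has been obtained from a compact embedding by Ren and Zhang \cite{RZ}, from
finite dimensional approximation of the noise by Liu \cite{Liu}, and from
estimates of time increments by Chueshov and Millet \cite{CM}. Theewis and Veraar
\cite{TV} use an approximation argument which needs no compact embedding, for
quasilinear equations in a triple of Hilbert spaces. The proof in \cite{Majee}
uses time increments for compactness. It solves the skeleton equation by time
discretization, Minty's argument, a fixed point and an approximation of the
control.

Closest to our approach is the work of Salins \cite{Salins}. He showed that
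uniform closeness of the controlled equation to the skeleton already implies the
Freidlin--Wentzell upper and lower bounds. In his application, compactness of the
level sets is then proved separately \cite[Appendix C]{Salins}. Our main
observation is that their total boundedness needs no separate proof: it is
contained in the lower bound.

Majee \cite{Majee} also proved, for bounded $\sigma$, that the law of the
solution satisfies a quadratic transportation cost information (TCI) inequality,
and hence has Gaussian concentration. We recover this result too.

\subsection{Aim and outline of the paper}
Our aim is to prove the theorems of \cite{Majee}, under the same assumptions, by
a shorter argument. Everything is derived from one energy estimate
(Lemma~\ref{lem:energy}). It shows that two solutions with the same control and
noise intensities $\eps,\eps'$ are at distance of order $\eps+\eps'$.
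\begin{itemize}
\item[a)] As $\eps\to0$, the controlled stochastic solutions are therefore
Cauchy, and their limit solves the skeleton equation.
\item[b)] By a Cameron--Martin shift, the law of $u^\eps$ gives mass at least
$\frac14e^{-M/(2\eps^2)}$ to a ball of radius $O(\eps)$ around each skeleton
solution whose control has squared norm at most $M$. This is the lower bound. It
also shows that at most $4e^{M/(2\eps^2)}$ of these balls can be disjoint, which
is total boundedness.
\item[c)] Conditioning on a rare event adds a drift to the noise, whose energy is
bounded in terms of the probability of the event. Comparison with the skeleton
solution for this drift gives the upper bound.
\end{itemize}

The counting in b) is borrowed from the theory of Gaussian measures, where it
bounds the metric entropy of the Cameron--Martin ball; see Kuelbs and Li
\cite{KL} and \cite[Section 3.3]{LT}. We are not aware of an earlier use of it
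for skeleton equations. The drift in c) is F\"ollmer's \cite{Follmer}. Lehec
\cite{Lehec} used it to prove the variational formula behind the weak convergence
method; here it is applied directly. Our proof of the TCI inequality is the
coupling argument of Djellout, Guillin and Wu \cite{DGW}, as in \cite{Majee}.

Apart from textbook analysis and stochastic calculus, the proof of the LDP quotes
two results: the well-posedness of \eqref{eq:spde}, which its statement
presupposes, and It\^o's formula for the squared norm. Both are stated in
Section~\ref{sec:prelim}, along with the main theorems.
Section~\ref{sec:skeleton} contains the energy estimate and step a),
Section~\ref{sec:ldp} steps b) and c), and Section~\ref{sec:tci} the TCI
inequality.

\section{Preliminaries and technical framework}\label{sec:prelim}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$H:=L^2(\R^d)$, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for those of $\cH$, and
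$\|\cdot\|_{\HS}$ for the norm of $\mathcal L_2(\cH,H)$. Put
\[
|h|_T^2:=\int_0^T|h(t)|^2\,dt,\qquad
S_M:=\{h\in L^2(0,T;\cH):|h|_T^2\le M\}.
\]
The space $\cY:=\{v\in H:\nabla v\in L^p(\R^d)^d\}$ is a separable reflexive
Banach space and $\cY\hookrightarrow H\hookrightarrow\cY'$ is a Gelfand triple
\cite{SZ}. Our path spaces are
\[
\cZ:=C([0,T];H),\qquad \cE:=\{v\in\cZ:\nabla v\in L^p(\Pi_T)^d\},
\]
and $\|\cdot\|_\cZ$ is the supremum norm. For $\xi,\eta\in\R^d$ let
\[
A(\xi):=|\xi|^{p-2}\xi,\qquad D(\xi,\eta):=(A(\xi)-A(\eta))\cdot(\xi-\eta).
\]
By strict convexity of $|\xi|^p$, we have $D(\xi,\eta)>0$ when $\xi\ne\eta$. The
standing assumptions are those of \cite{Majee}:
\begin{itemize}
\item[(A1)] $u_0\in H$;
\item[(A2)] $\sigma:H\to\mathcal L_2(\cH,H)$ and
$\|\sigma(u)-\sigma(v)\|_{\HS}\le c_\sigma\|u-v\|$ for $u,v\in H$;
\item[(A3)] $\|\sigma(u)\|_{\HS}\le\sigma_b(1+\|u\|)$ for $u\in H$.
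\end{itemize}
We set $\Lambda:=\max\{c_\sigma,\sigma_b\}$.

A \emph{basis} is a filtered probability space with the usual conditions,
together with a cylindrical Wiener process $B$ on $\cH$. A \emph{control} is a
progressively measurable $\cH$-valued process $h$ with $|h|_T<\infty$ a.s.

\begin{defi}
Let $\eps\ge0$ and let $h$ be a control. An adapted process $v$ with paths in
$\cE$ \emph{solves} $(E_{\eps,h})$ if a.s., for all $t\in[0,T]$,
\[
v(t)=u_0+\int_0^t\big(\Delta_pv+\sigma(v)h\big)\,ds
+\eps\int_0^t\sigma(v)\,dB\qquad\text{in }\cY'.
\]
\end{defi}

In \cite{SZ,Majee} the path space is written as $\cZ\cap L^q(0,T;\cY)$ with
$q=\min\{p,2\}$. This equals $\cE$ if $p\le2$. For $p>2$ it contains $\cE$, and
the solutions constructed in those papers lie in $\cE$ by their $L^p$ gradient
estimates. So we are dealing with the same solutions.

\begin{thm}[Schmitz--Zimmermann \cite{SZ}]\label{thm:SZ}
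Under {\rm(A1)--(A3)}, on every basis and for every $\eps>0$, equation
$(E_{\eps,0})$ has a solution, unique up to indistinguishability.
\end{thm}

Let $u^\eps$ be the solution driven by $W$. Theorem~\ref{thm:SZ} applies in
particular to the augmented filtration of $W$, so by uniqueness $u^\eps$ is
adapted to it. We therefore assume from now on that $\{\cF_t\}$ is this
filtration and that $\cF=\cF_T$. In particular $u^\eps$ is a measurable function
of $W$. The same function of $B$ solves $(E_{\eps,0})$ on any other basis, so the
law of the solution does not depend on the basis.

Suppose that $\QQ\ll\PP$ and that $B=W-\int_0^\cdot g\,ds$ is a cylindrical
Wiener process under $\QQ$, for a control $g$. We then complete the filtration
under $\QQ$. Stochastic integrals are preserved by an absolutely continuous
change of measure, so
\begin{equation}\label{eq:shift}
u^\eps\text{ solves }(E_{\eps,\eps g})\text{ on the basis given by }\QQ
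\text{ and }B.
\end{equation}

We use It\^o's formula in the following form. Let $X$ be adapted with paths in
$\cE$, and suppose that
\begin{equation}\label{eq:X}
X(t)=x+\int_0^t(\Div G+f)\,ds+\int_0^t\Phi\,dB\qquad\text{in }\cY',
\end{equation}
where $x\in H$ and $G,f,\Phi$ are progressively measurable with paths in
$L^{p'}(\Pi_T)^d$, $L^2(0,T;H)$ and $L^2(0,T;\mathcal L_2(\cH,H))$
respectively. Then
\begin{equation}\label{eq:ito}
\begin{aligned}
\|X(t)\|^2+2\int_0^t\!\!\int_{\R^d}G\cdot\nabla X
=\|x\|^2&+\int_0^t\big(2(f,X)+\|\Phi\|_{\HS}^2\big)\,ds\\
&+2\int_0^t(X,\Phi\,dB).
\end{aligned}
\end{equation}
This is \cite[Theorem 2.1]{GS} with $(V_1,p_1)=(\cY,p)$ and $(V_2,p_2)=(H,2)$.

\subsection{Large deviation principle}
For a deterministic $h\in L^2(0,T;\cH)$, equation $(E_{0,h})$ is the skeleton
equation
\begin{equation}\label{eq:skeleton}
\partial_tu_h-\Delta_pu_h=\sigma(u_h)h,\qquad u_h(0)=u_0.
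\end{equation}

\begin{thm}\label{thm:skeleton}
Assume {\rm(A1)--(A3)}. For each $h\in L^2(0,T;\cH)$, equation
\eqref{eq:skeleton} has exactly one solution $u_h\in\cE$. For each $M>0$, the
quantity $\|u_h\|_\cZ^2+\int_{\Pi_T}|\nabla u_h|^p$ is bounded on $S_M$.
\end{thm}

With the convention $\inf\emptyset=\infty$, define
\[
I(f):=\inf\big\{\tfrac12|h|_T^2:\ h\in L^2(0,T;\cH),\ u_h=f\big\},
\qquad f\in\cZ.
\]
The following is the main theorem of \cite{Majee}.

\begin{thm}\label{thm:ldp}
Let $1<p<\infty$ and assume {\rm(A1)--(A3)}. Then $\{u^\eps\}$ satisfies the LDP
on $\cZ$ with the good rate function $I$. That is, $\{I\le s\}$ is compact for
every $s<\infty$, and for all open $O\subset\cZ$ and closed $F\subset\cZ$,
\[
\liminf_{\eps\to0}\eps^2\log\PP(u^\eps\in O)\ge-\inf_OI,\qquad
\limsup_{\eps\to0}\eps^2\log\PP(u^\eps\in F)\le-\inf_FI.
\]
\end{thm}

\subsection{Transportation cost information inequality}
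For probability measures $\nu\ll\mu$ let
$\Ent(\nu|\mu):=\int\log\frac{d\nu}{d\mu}\,d\nu$, and let
$\Ent(\nu|\mu):=\infty$ if $\nu\not\ll\mu$. For measures on $\cZ$, let
$\mathsf W_2(\nu,\mu)^2$ be the infimum of $\E\|U-V\|_\cZ^2$ over all pairs of
random variables $U,V$ with laws $\nu,\mu$.

\begin{thm}\label{thm:tci}
Assume {\rm(A1)--(A3)} and $\|\sigma(u)\|_{\HS}\le\bar\sigma_b$ for all $u\in H$.
Let $\mu$ be the law on $\cZ$ of the solution of \eqref{eq:spde} with $\eps=1$.
Then every probability measure $\nu$ on $\cZ$ satisfies
\[
\mathsf W_2(\nu,\mu)^2\le2\mathsf C\,\Ent(\nu|\mu),\qquad
\mathsf C:=2\bar\sigma_b^2\,e^{(1+38c_\sigma^2)T}.
\]
\end{thm}

This implies the inequality in \cite{Majee}, whose constant is
$2\bar\sigma_b^2e^{(2+66c_\sigma^2)T}$.

\section{Wellposedness of the skeleton equation}\label{sec:skeleton}

\subsection{The energy estimate}

\begin{lem}\label{lem:energy}
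Let $X$ be as in \eqref{eq:X}. Suppose that
\[
G\cdot\nabla X\ge0,\qquad 2(f,X)\le a\|X\|^2+r,\qquad
\|\Phi\|_{\HS}^2\le L\|X\|^2+b,
\]
where $L\ge0$ is a constant and $a,r,b\ge0$ are progressively measurable with
integrable paths. Put $w(t):=\exp(-\int_0^ta\,ds)$ and
\[
Y(t):=w(t)\|X(t)\|^2+2\int_0^tw\int_{\R^d}G\cdot\nabla X.
\]
Then
\[
\E\sup_{t\le T}Y(t)\le
2e^{38LT}\Big(\|x\|^2+\E\int_0^Tw\,(r+19b)\,dt\Big).
\]
\end{lem}

\begin{proof}
By \eqref{eq:ito} and the product rule,
\[
Y(t)\le\|x\|^2+\int_0^tw\,(r+\|\Phi\|_{\HS}^2)\,ds+N(t),\qquad
N(t):=2\int_0^tw\,(X,\Phi\,dB).
\]
For $n>\|x\|^2$ let $\tau:=T\wedge\inf\{t:Y(t)\ge n\}$ and
$y(t):=\E\sup_{s\le t\wedge\tau}Y(s)\le n$. The Burkholder--Davis--Gundy
inequality with constant $3$ (see \cite[Appendix D]{LR}) gives
\begin{align*}
\E\sup_{s\le t\wedge\tau}|N(s)|
&\le6\,\E\Big(\sup_{s\le t\wedge\tau}Y(s)
\int_0^{t\wedge\tau}w\|\Phi\|_{\HS}^2\,ds\Big)^{1/2}\\
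&\le\frac12y(t)+18\,\E\int_0^{t\wedge\tau}w\|\Phi\|_{\HS}^2\,ds.
\end{align*}
Hence $y(t)\le2\|x\|^2+2\,\E\int_0^Tw\,(r+19b)\,ds+38L\int_0^ty\,ds$. Apply
Gronwall's lemma and let $n\to\infty$.
\end{proof}

\begin{lem}\label{lem:compare}
There is a constant $C_0>0$, depending only on $T$, $\Lambda$ and $\|u_0\|$, with
the following property. If $\eps,\eps'\in[0,1]$ and $v,v'$ solve $(E_{\eps,h})$,
$(E_{\eps',h})$ on one basis, then
\begin{align}
\E\Big[e^{-\Lambda^2|h|_T^2}\Big(\|v\|_\cZ^2
+\int_{\Pi_T}|\nabla v|^p\Big)\Big]&\le C_0,\label{eq:apriori}\\
\E\Big[e^{-\Lambda^2|h|_T^2}\Big(\|v-v'\|_\cZ^2
+\int_{\Pi_T}D(\nabla v,\nabla v')\Big)\Big]&\le C_0(\eps^2+\eps'^2).
\label{eq:compare}
\end{align}
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:energy} twice with $a=2+\Lambda^2|h|^2$, so that
$e^{-2T-\Lambda^2|h|_T^2}\le w\le1$.

First take $X=v$ and $G=A(\nabla v)$. Since
\[
2(\sigma(v)h,v)\le\Lambda^2|h|^2\|v\|^2+(1+\|v\|)^2\le a\|v\|^2+2,
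\]
we may take $r=2$ and $L=b=2\Lambda^2$. This gives \eqref{eq:apriori} and a bound
on $\E\sup_tw\|v\|^2$. The same bound holds for $v'$.

Next take $X=v-v'$ and $G=A(\nabla v)-A(\nabla v')$. Now
$2(f,X)\le2\Lambda|h|\|X\|^2\le a\|X\|^2$, so we may take $r=L=0$ and
\[
b=4\Lambda^2\big(\eps^2(1+\|v\|^2)+\eps'^2(1+\|v'\|^2)\big).
\]
By the first step, $\E\int_0^Twb\,dt$ is at most a constant times
$\eps^2+\eps'^2$. This proves \eqref{eq:compare}.
\end{proof}

Put $C_M:=C_0e^{\Lambda^2M}$. If $\eps'=0$, then \eqref{eq:compare} and
Chebyshev's inequality show that, on any basis with probability measure $\QQ$,
\begin{equation}\label{eq:key}
\QQ\big(h\in S_M,\ \|v-v'\|_\cZ\ge\delta\big)\le C_M\,\eps^2/\delta^2
\qquad(M,\delta>0).
\end{equation}

\subsection{Proof of Theorem \ref{thm:skeleton}}
Lemma~\ref{lem:compare} with $\eps=\eps'=0$ gives the bound on $S_M$, and
uniqueness on every interval $[0,t]$. It remains to prove existence.

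Fix $h$ and let $\eps_n=1/n$. By Girsanov's theorem,
$W+\eps_n^{-1}\int_0^\cdot h\,ds$ is a cylindrical Wiener process under a measure
equivalent to $\PP$. Let $v_n$ be the solution of $(E_{\eps_n,0})$ on that basis.
Then $v_n$ solves $(E_{\eps_n,h})$ on the original basis. By
Lemma~\ref{lem:compare}, $\{v_n\}$ is Cauchy in $L^2(\Omega;\cZ)$, and
$m_n:=\eps_n\int_0^\cdot\sigma(v_n)\,dW$ tends to $0$ in that space.

For each $\theta>0$ there is $c_\theta<\infty$ such that
\[
|\xi-\eta|^p\le\theta(|\xi|^p+|\eta|^p)+c_\theta D(\xi,\eta)
\qquad(\xi,\eta\in\R^d).
\]
Indeed, by homogeneity we may assume $|\xi|^p+|\eta|^p=1$, and $D$ has a positive
lower bound on the compact subset where $|\xi-\eta|^p\ge\theta$. Together with
Lemma~\ref{lem:compare}, this shows that $\{\nabla v_n\}$ is Cauchy in
$L^p(\Omega\times\Pi_T)^d$.

Pass to an almost surely convergent subsequence. We can then fix one $\omega$ at
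which all the equations hold, $m_n\to0$ and $v_n\to v$ in $\cZ$, and
$\nabla v_n$ converges in $L^p(\Pi_T)^d$, necessarily to $\nabla v$. At this
$\omega$ we have $A(\nabla v_n)\to A(\nabla v)$ in $L^{p'}(\Pi_T)^d$ and
$\sigma(v_n)h\to\sigma(v)h$ in $L^2(0,T;H)$. Thus $v\in\cE$ solves
\eqref{eq:skeleton}. \qed

\section{Large deviation principle: Proof of Theorem \ref{thm:ldp}}
\label{sec:ldp}

Throughout, $M>0$, $0<\eps\le1$ and $K_M:=\{u_h:h\in S_M\}$.

\subsection{The lower bound}

\begin{lem}\label{lem:lower}
For every $h\in S_M$,
\[
\PP\big(\|u^\eps-u_h\|_\cZ<2\sqrt{C_M}\,\eps\big)
\ge\frac14\exp\Big(-\frac{|h|_T^2}{2\eps^2}\Big).
\]
\end{lem}

\begin{proof}
Let $B:=W-\eps^{-1}\int_0^\cdot h\,ds$ and
$\zeta:=\int_0^T\langle h,dB\rangle$. By Girsanov's theorem, $B$ is a cylindrical
Wiener process under the probability measure
\[
d\QQ:=\exp\Big(\frac\zeta\eps+\frac{|h|_T^2}{2\eps^2}\Big)\,d\PP.
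\]
By \eqref{eq:shift} and \eqref{eq:key}, the event in the statement has
$\QQ$-probability at least $\frac34$. Also $\QQ(\zeta\le0)\ge\frac12$, since
$\zeta$ is centered Gaussian under $\QQ$. The intersection of the two events has
$\QQ$-probability at least $\frac14$, and on it
$d\PP/d\QQ\ge\exp(-|h|_T^2/(2\eps^2))$.
\end{proof}

If $O$ is open and $u_h\in O$, the ball in Lemma~\ref{lem:lower} lies in $O$ for
small $\eps$. Hence
$\liminf_{\eps\to0}\eps^2\log\PP(u^\eps\in O)\ge-\frac12|h|_T^2$. Taking the
supremum over such $h$ gives the lower bound of Theorem~\ref{thm:ldp}.

\subsection{Compactness of the level sets}

\begin{lem}\label{lem:compact}
The set $K_M$ is compact in $\cZ$. If $h_n\in S_M$ and $h_n\rightharpoonup h$
weakly in $L^2(0,T;\cH)$, then $u_{h_n}\to u_h$ in $\cZ$.
\end{lem}

\begin{proof}
Suppose that $k$ points of $K_M$ have mutual distances at least
$4\sqrt{C_M}\,\eps$. The open balls of radius $2\sqrt{C_M}\,\eps$ around them are
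disjoint. By Lemma~\ref{lem:lower}, each has mass at least
$\frac14e^{-M/(2\eps^2)}$ under the law of $u^\eps$. Therefore
\[
k\le4e^{M/(2\eps^2)}.
\]
As $\eps$ is arbitrary, $K_M$ is totally bounded, hence relatively compact.

Now let $h_n\rightharpoonup h$, and let $v$ be the limit in $\cZ$ of a
subsequence of $\{u_{h_n}\}$. By \eqref{eq:ito} and $D\ge0$,
\[
\|u_{h_n}(t)-u_h(t)\|^2\le
2\int_0^t\big(\sigma(u_{h_n})h_n-\sigma(u_h)h,\ u_{h_n}-u_h\big)\,ds.
\]
Along the subsequence, $\sigma(u_{h_n})\to\sigma(v)$ in operator norm, uniformly
in time. So $\sigma(u_{h_n})h_n\rightharpoonup\sigma(v)h$ weakly in
$L^2(0,T;H)$, while $u_{h_n}\to v$ strongly. In the limit, by (A2),
\[
\|v(t)-u_h(t)\|^2\le2\Lambda\int_0^t|h|\,\|v-u_h\|^2\,ds,
\]
and Gronwall's lemma gives $v=u_h$. By relative compactness, the whole sequence
converges to $u_h$. Since $S_M$ is weakly sequentially compact, $K_M$ is compact.
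\end{proof}

It follows that $\{I\le s\}=\bigcap_{M>2s}K_M$ is compact for every $s\ge0$, so
$I$ is a good rate function.

The lemma also shows that $h\mapsto u_h$ is continuous, hence Borel, from
$L^2(0,T;\cH)$ to $\cZ$. By uniqueness, $u_h(t)$ depends only on $h|_{[0,t]}$.
Thus for a random control $h$, the process $u_h$, defined for each $\omega$
separately, is adapted and solves $(E_{0,h})$.

\subsection{The upper bound}
The next lemma is F\"ollmer's \cite{Follmer}; see also \cite[Theorem 2]{Lehec}.
We include the standard proof.

\begin{lem}\label{lem:follmer}
If $\QQ$ is a probability measure with $\Ent(\QQ|\PP)<\infty$, there is a
progressively measurable $\cH$-valued process $g$ such that
$\E_\QQ|g|_T^2\le2\Ent(\QQ|\PP)$ and $B=W-\int_0^\cdot g\,ds$ is a cylindrical
Wiener process under $\QQ$.
\end{lem}

\begin{proof}
By martingale representation, $Z_t:=\E[\frac{d\QQ}{d\PP}\,|\,\cF_t]$ has the form
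$1+\int_0^t\langle\varphi,dW\rangle$, and $\inf_tZ_t>0$ holds $\QQ$-a.s. Put
$g:=\mathbf 1_{\{Z>0\}}\varphi/Z$. By Girsanov's theorem for absolutely
continuous measures \cite[Theorem III.3.11]{JS} and L\'evy's characterization,
$B$ is a cylindrical Wiener process under $\QQ$. By It\^o's formula,
\[
\log Z_t=\int_0^t\langle g,dB\rangle+\frac12\int_0^t|g|^2\,ds
\qquad\QQ\text{-a.s.}
\]
With $\tau:=T\wedge\inf\{t:\int_0^t|g|^2\,ds\ge n\}$, Jensen's inequality gives
\[
\frac12\,\E_\QQ\int_0^\tau|g|^2\,ds=\E_\QQ\log Z_\tau
=\E[Z_\tau\log Z_\tau]\le\E[Z_T\log Z_T]=\Ent(\QQ|\PP).
\]
Let $n\to\infty$.
\end{proof}

\begin{lem}\label{lem:upper}
For every $\delta>0$,
\[
\PP\big(\dist(u^\eps,K_M)\ge\delta\big)
\le\exp\Big(-\frac{M}{2\eps^2}+\frac{MC_M}{2\delta^2}\Big).
\]
\end{lem}

\begin{proof}
Call the event $\Gamma$, and assume $\PP(\Gamma)>0$. The conditional measure
$\QQ:=\PP(\,\cdot\,|\,\Gamma)$ has $\Ent(\QQ|\PP)=-\log\PP(\Gamma)$. Take $g$ from
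Lemma~\ref{lem:follmer} and set $h:=\eps g$. Under $\QQ$, the process $u^\eps$
solves $(E_{\eps,h})$ by \eqref{eq:shift}, and $u_h$ solves $(E_{0,h})$. On
$\Gamma\cap\{h\in S_M\}$ we have $u_h\in K_M$, and so
$\|u^\eps-u_h\|_\cZ\ge\delta$. Since $\QQ(\Gamma)=1$, \eqref{eq:key} gives
$\QQ(h\in S_M)\le C_M\eps^2/\delta^2$. Therefore
\[
-2\eps^2\log\PP(\Gamma)\ge\E_\QQ|h|_T^2\ge M\,\QQ(h\notin S_M)
\ge M\big(1-C_M\eps^2/\delta^2\big).\qedhere
\]
\end{proof}

Let $F$ be closed. We may assume that $F\neq\emptyset$ and $\inf_FI>0$. For
$0<M<2\inf_FI$, the compact set $K_M$ does not meet $F$, so
$\delta:=\dist(F,K_M)>0$. Lemma~\ref{lem:upper} gives
$\limsup_{\eps\to0}\eps^2\log\PP(u^\eps\in F)\le-M/2$. Letting
$M\uparrow2\inf_FI$ proves the upper bound, and with it
Theorem~\ref{thm:ldp}. \qed

\section{Quadratic TCI inequality: Proof of Theorem \ref{thm:tci}}
\label{sec:tci}

Let $u$ be the solution of \eqref{eq:spde} with $\eps=1$. We may assume that
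$\Ent(\nu|\mu)<\infty$. Under $d\QQ:=\frac{d\nu}{d\mu}(u)\,d\PP$ the law of $u$
is $\nu$, and $\Ent(\QQ|\PP)=\Ent(\nu|\mu)$. Take $g$ and $B$ from
Lemma~\ref{lem:follmer}. On the basis given by $\QQ$ and $B$, the process $u$
solves $(E_{1,g})$, and the solution $v$ of $(E_{1,0})$ has law $\mu$.

Apply Lemma~\ref{lem:energy} to $X=u-v$, for which
$G=A(\nabla u)-A(\nabla v)$, $f=\sigma(u)g$ and $\Phi=\sigma(u)-\sigma(v)$. Its
hypotheses hold with $a=1$, $r=\bar\sigma_b^2|g|^2$, $L=c_\sigma^2$ and $b=0$.
Since $e^{-T}\le w\le1$, we obtain
\[
\mathsf W_2(\nu,\mu)^2\le\E_\QQ\|u-v\|_\cZ^2
\le2\bar\sigma_b^2e^{(1+38c_\sigma^2)T}\,\E_\QQ|g|_T^2
\le2\mathsf C\,\Ent(\nu|\mu).
\]
This proves Theorem~\ref{thm:tci}. \qed

\medskip
Concentration follows by Marton's argument \cite{Marton}: under the assumptions
of Theorem~\ref{thm:tci}, every Borel set $\Gamma\subset\cZ$ with
$\mu(\Gamma)\ge\frac12$ satisfies
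\[
\mu\{f:\dist(f,\Gamma)>\rho\}\le e^{-\rho^2/(8\mathsf C)}
\qquad\text{for }\rho\ge2\sqrt{2\mathsf C\log2}.
\]

\end{document}
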